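# How many missing responses can be imputed without a trace? The exact limit in the Gaussian functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a functional linear model with responses missing at random. We ask how close, in total variation, a database completed by imputation can be to the database without missing values. The curves and errors are Gaussian, the slope lies in a Sobolev ellipsoid of order $s>1$, and the imputer knows the whole model except the slope. Under a condition excluding extremely small positive probabilities of nonresponse, the minimax distance is $2\Phi(\tau_n/2)-1+o(1)$, where

$$\tau_n=\sigma^{-1}\big(\sqrt{\nu_n}-\sqrt{\nu_n-m_n}\big)\sqrt{R(n-\nu_n/2)} .$$

Here $m_n$ is the expected number of missing responses, $\nu_n$ the expected number of cases at risk of being missing, $\sigma^2$ the error variance and $R$ Pinsker's risk. The lower bound holds for every missing-at-random mechanism. The limit is attained by a new rule that changes no observed value. For some mechanisms, every rule that adds independent model errors to predicted values fails at a number of missing responses that is smaller by a power of $n$.

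*Keywords:* Functional linear model, Missing at random, Imputation, Total variation, Pinsker's constant, Sample amplification.

*MSC:* 62R10, 62D10, 62B15, 62C20.

## 1. Introduction

Regression on curves is a central topic of functional data analysis [16]. Principal components estimators are studied in [4, 7], and sharp minimax constants are obtained in [13]. We consider the model

$$Y=\langle\theta,X\rangle+\varepsilon, \tag{1}$$

where $X$ is a random element of $L^2([0,1])$, the slope $\theta$ is unknown, and $\varepsilon$ is independent of $X$.

When some responses are missing, it is common to impute them and to pass the completed database to users who analyse it as if it were complete [11]. Their analyses need not be the ones the imputer had in mind [14]. For functional covariates, estimation of the mean response is treated in [8]. Crambes and Henchiri [6] study regression imputation in model (1). They give rates for the aggregate error of the imputed values. They also consider one later use of the completed database, prediction by principal components, and obtain the complete-data rate when $o(\sqrt n)$ responses are missing.

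This leaves open how many responses can be imputed if *every* later use is to remain valid. We measure this by the total variation distance between the laws of the completed and the complete database. This distance is the largest change that imputation causes in the level of any test or the coverage of any confidence set.

The closest earlier work concerns the information in additional observations [10, 12] and sample amplification. Axelrod, Garg, Sharan and Valiant [3] show that $n$ Gaussian vectors in dimension $p$ can be turned into $n+cn/\sqrt p$ vectors that look genuine. The exact error in that location model is found in [2]. That paper also gives a general method that adds of order $\sqrt{n/r_n}$ observations when the $\chi^2$ estimation risk is $r_n$.

Imputation differs from amplification in two ways.

- The exactly optimal amplifier alters the original observations, which an imputer may not do.
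- Under a missing-at-random (MAR) mechanism, the covariates partly reveal which values were imputed. The effect of giving the user partial knowledge of the original sample is raised as an open question in [3].

For Gaussian curves and errors, and slopes in a Sobolev ellipsoid of order $s>1$, we find the exact limit of the minimax distance under both constraints. The mechanism is known, may vary with $n$, and is subject only to condition (A.3) below. It enters the limit through just two numbers. One consequence is that a vanishing aggregate error, the criterion of [6], gives the right threshold when all imputed values are flagged. Polynomially more values can be imputed when every case is at risk and even a fraction $1/\log n$ of the flags is withheld.

Section 2 states the results and describes the optimal rule. Section 3 applies them to several ways of releasing a database. Section 4 contains the proofs.

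## 2. Imputation of the missing responses

### 2.1. Functional principal components

Let $(\lambda_j,v_j)_{j\ge1}$ be the eigenelements of the covariance operator $\Gamma$ of $X$. Put

$$\xi_{ij}=\lambda_j^{-1/2}\langle X_i,v_j\rangle,\qquad \beta_j=\lambda_j^{1/2}\langle\theta,v_j\rangle,\qquad \mu_i=\langle\theta,X_i\rangle=\sum_j\beta_j\xi_{ij}.$$

We assume throughout:

**(A.1)** $X$ is centred Gaussian, all $\lambda_j$ are positive, and $\varepsilon\sim N(0,\sigma^2)$.

**(A.2)** $\theta$ belongs to $\mathcal E=\{\theta:\sum_j j^{2s}\beta_j^2\le L^2\}$, where $s>1$ and $L>0$.

For Brownian curves, (A.2) only bounds $\sum_j j^{2(s-1)}\langle\theta,v_j\rangle^2$ for some $s>1$.

Pinsker's dimension and risk [15] for a sample of size $N$ are

$$k(N)=\Big(\frac{(s+1)(2s+1)L^2N}{s\sigma^2}\Big)^{1/(2s+1)},\qquad R(N)=\frac{s}{s+1}\,\frac{\sigma^2k(N)}{N}.$$

With $k=k(N)$ and $w_j=(1-(j/k)^s)_+$, Riemann sums give

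$$L^2k^{-2s}+\frac{\sigma^2}N\sum_j w_j^2\sim R(N)\sim\frac{\sigma^2}N\sum_j w_j,\qquad \frac{\sigma^2}N\sum_{j\le k}j^{2s}\big((k/j)^s-1\big)\to L^2. \tag{2}$$

### 2.2. Imputation principle

Let $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise. Each case may carry a tag $T_i$ that is published with the database. The tag can be constant, or equal to $\delta_i$, or give partial information about $\delta_i$.

The $n$ cases are independent and identically distributed. The MAR assumption is that $(X,T,\delta)$ is independent of $\varepsilon$ and has a law free of $\theta$. The law of $(T,\delta)$ given $X$ may depend on $n$. Define

$$q=\mathbb P(\delta=0\mid X,T),\qquad m_n=n\,\mathbb Eq>0,\qquad \nu_n=n\,\mathbb P(q>0).$$

A case with $q_i>0$ is said to be *at risk*.

An *imputation rule* is a possibly randomized map from $(X_i,T_i,\delta_i,\delta_iY_i)_{i\le n}$ to a vector $Y^*$ with $Y_i^*=Y_i$ whenever $\delta_i=1$. It may depend on $\Gamma,\sigma,s,L$ and the mechanism. Its *discrepancy* is

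$$\sup_{\theta\in\mathcal E}\ \mathrm{TV}\big((X_i,T_i,Y_i^*)_{i\le n},\ (X_i,T_i,Y_i)_{i\le n}\big),$$

where TV is the total variation distance between the laws. Let $\Delta_n$ be the infimum of the discrepancy over all rules.

### 2.3. The exact limit

For the upper bound we need most positive values of $q$ not to be far below their mean $m_n/\nu_n$.

**(A.3)** For some sequence $\ell_n=n^{o(1)}$, we have $\mathbb P\big(q<m_n/(\nu_n\ell_n)\mid q>0\big)\to0$.

Let $\Phi$ be the standard normal distribution function, and put $\Psi(t)=2\Phi(t/2)-1$.

**Theorem 2.1.** *Assume (A.1), (A.2) and MAR, and let*

$$\tau_n=\sigma^{-1}\big(\sqrt{\nu_n}-\sqrt{\nu_n-m_n}\big)\sqrt{R(n-\nu_n/2)}.$$

*(i) For every sequence of mechanisms, $\Delta_n\ge\Psi(\tau_n)-o(1)$. This remains true for rules that may overwrite all the responses at risk.*

*(ii) If (A.3) holds, then $\Delta_n=\Psi(\tau_n)+o(1)$. In particular, $\Delta_n\to0$ if and only if $m_n^2R(n)/\nu_n\to0$.*

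**Remark 1.** Under (A.3), the shape of $q$ on its support does not affect the limit, and no smoothness of $q$ is needed. Keeping the observed responses of the cases at risk costs nothing, even in the constant.

**Remark 2.** Condition (A.3) cannot simply be removed. Take a mechanism with $q\in\{0,1\}$ and replace the value $0$ by $n^{-2}$. Then $\nu_n$ becomes $n$, while $\Delta_n$ changes by $o(1)$.

### 2.4. An optimal rule

We drop the index $n$ and put

$$N=n-\nu/2,\qquad k=k(N),\qquad \bar q=m/\nu,\qquad q_0=\bar q/\ell .$$

Enlarging $\ell$ preserves (A.3), so we take $\ell\ge\log n$. We describe the rule in the main case, where $\tau_n$ is bounded, $m\ge k^{2s}/\log^3n$ and $\nu-m\ge c\nu$ for some $c>0$. The other cases are simpler and are treated in Section 4.1.

Since $s>1$, we can fix $\gamma$ with

$$\frac1{2s}<\gamma<\frac3{4s+2}<\frac12 .$$

Let $K=\lceil m^\gamma\rceil$ and $\xi_i=(\xi_{ij})_{j\le K}$. Let $\Xi$ be the matrix with rows $\xi_i^\top$, and let $W=\mathrm{diag}(w_j)_{j\le K}$.

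For a set $\mathcal I$ of cases, $P_{\mathcal I}$ denotes the corresponding coordinate projection of $\mathbb R^n$. We write

$$G=\Xi^\top\Xi,\qquad G_{\mathcal I}=\Xi^\top P_{\mathcal I}\Xi,\qquad n_{\mathcal I}=\mathbb E|\mathcal I|,\qquad M_{\mathcal I}=\mathbb E(\xi_1\xi_1^\top\mid 1\in\mathcal I).$$

The set of missing cases is $\mathcal M$.

**Step 1: form four classes.** An observed case goes to $\mathcal O$ if $q_i\ge q_0$, and to $\mathcal N$ otherwise. A missing case with $q_i\ge q_0$ goes to $\mathcal H$ with probability

$$\frac{q_0(1-q_i)}{(1-q_0)q_i},$$

independently of the other cases. The remaining missing cases form $\mathcal F$. Put $\mathcal C=\mathcal O\cup\mathcal H$. Given the curves, the tags and the partition $(\mathcal N,\mathcal C,\mathcal F)$, each case of $\mathcal C$ then lies in $\mathcal H$ independently with probability $q_0$.

Take the eigenvectors of $M_{\mathcal C}-I$ and $M_{\mathcal M}-I$ whose eigenvalues exceed $1/\log n$ in modulus. Let $Q$ be the projection onto their orthogonal complement in $\mathbb R^K$.

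**Step 2: impute and refit.** Draw independent $z_i\sim N(0,\sigma^2)$ for $i\in\mathcal M$. Let $\check\beta$ be the least squares estimator from the complete cases. Fill $\mathcal H$ provisionally with the values $\xi_i^\top\check\beta+z_i$. Let $\hat\beta$ be the least squares estimator with weights $1$ on $\mathcal N$, $1/2$ on $\mathcal C$ and $0$ on $\mathcal F$. Set

$$\tilde\beta=(QW+I-Q)\hat\beta .$$

**Step 3: rotate the residuals.** Let $r_i=Y_i-\xi_i^\top\tilde\beta$ for observed cases and $r_i=z_i$ for missing ones. With $+$ denoting the pseudo-inverse, put

$$B=P_{\mathcal F}\Xi(QG_{\mathcal C}Q)^+\Xi^\top P_{\mathcal C},\qquad U=(I+B-B^\top)(I+B^\top B+BB^\top)^{-1/2},\qquad e=(U-I)r .$$

**Step 4: impute.** Keep the observed responses, and set

$$Y_i^*=\xi_i^\top\tilde\beta+z_i+e_i\quad(i\in\mathcal F),\qquad Y_i^*=\xi_i^\top\tilde\beta+z_i+e_i/q_0\quad(i\in\mathcal H).$$

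If a least squares problem is singular, we impute zeros. This has vanishing probability.

The rotation removes the correlation between imputed and observed residuals, as does the shift of the original sample in [3]. It calls for a correction $e_i$ to every response in $\mathcal C$, which is forbidden. Step 4 instead applies the correction, multiplied by $1/q_0$, to the random subset $\mathcal H$. We show that this substitution cannot be detected.

### 2.5. Comparison with ordinary stochastic imputation

Call a rule *ordinary* if $Y_i^*=a_i+z_i$ for $i\in\mathcal M$, where:

- $a$ is any randomized function of the incomplete data;
- the $z_i$ are independent $N(0,\sigma^2)$ variables, independent of the data and of $a$.

This covers stochastic regression imputation with any estimator, and posterior predictive imputation with any prior on $\theta$.

**Theorem 2.2.** *Assume (A.1), (A.2) and MAR. If $n\,\mathbb P(q=1)\,R(n)\to\infty$, then the discrepancy of every sequence of ordinary rules tends to $1$.*

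When nonresponse is evenly spread, the right order can be reached without knowing the mechanism. The following *sequential rule* combines the refitting step of [6] with the mixing argument of [2, 3].

Let $p_0=\lceil\log n\rceil$, and impute zeros in the first $p_0$ rows. For $p=p_0,2p_0,4p_0,\dots$, compute estimators $(\hat\theta_p,\hat\sigma_p^2)$ from the first $p$ completed rows. Impute in rows $p+1,\dots,\min(2p,n)$ by independent draws from $N(\langle\hat\theta_p,X_i\rangle,\hat\sigma_p^2)$.

**Theorem 2.3.** *Assume (A.1), (A.2), MAR and $\mathbb Eq^4\le C_0(\mathbb Eq)^4$. Suppose that, on complete samples of every size $p$,*

$$\sup_{\theta\in\mathcal E}\mathbb E\min\big\{1,\ \|\Gamma^{1/2}(\hat\theta_p-\theta)\|^2+(\hat\sigma_p^2-\sigma^2)^2\big\}\le C_0R(p).$$

*Then the sequential rule has discrepancy at most $C\tau_n+o(1)$, for a constant $C$. Its discrepancy therefore vanishes whenever that of any rule does.*

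**Remark 3.** We do not determine the exact constant when the mechanism or $\Gamma$ is unknown, or when $s\le1$.

## 3. Illustration

**Example 1 (flags).** Consider the logistic mechanism used in [6],

$$\mathbb P(\delta=0\mid X)=\big(1+e^{c_n+\langle\alpha_0,X\rangle}\big)^{-1}.$$

This probability is within a factor $e^{|\langle\alpha_0,X\rangle|}$ of $(1+e^{c_n})^{-1}$. Without tags, (A.3) and the moment condition of Theorem 2.3 therefore hold.

Suppose now that each imputed value is flagged independently with probability $1-1/\log n$. The same cases remain at risk, and $q$ is divided by at most $\log n$, so (A.3) still holds. If all imputed values are flagged, then $q\in\{0,1\}$ and (A.3) is trivial. Theorem 2.1 gives Table 1.

*Table 1: Limits of imputation under a logistic mechanism.*

| Imputed values flagged | $\nu_n$ | $\sigma\tau_n$ | $\Delta_n\to0$ if and only if |
|---|---|---|---|
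| None | $n$ | $(\sqrt n-\sqrt{n-m_n})\sqrt{R(n/2)}$ | $m_n=o(n^{(4s+1)/(4s+2)})$ |
| A random fraction $1-1/\log n$ | $n$ | $(\sqrt n-\sqrt{n-m_n})\sqrt{R(n/2)}$ | $m_n=o(n^{(4s+1)/(4s+2)})$ |
| All | $m_n$ | $\sqrt{m_nR(n)}$ | $m_n=o(n^{2s/(2s+1)})$ |

The last line holds for every MAR mechanism. With $2s=1+\alpha$, its threshold is the one at which the aggregate error in [6, Table 2] stops vanishing.

**Example 2 (certified responses).** Let responses be missing completely at random. Suppose that each observed response is certified as genuine, independently with probability $p_n$. Then $\nu_n=m_n+(1-p_n)(n-m_n)$, and $\Delta_n\to0$ if and only if

$$m_n=o\big(n^{2s/(2s+1)}+\sqrt{1-p_n}\;n^{(4s+1)/(4s+2)}\big).$$

This answers, for model (1), the question in [3] about a user who knows a random part of the original sample.

**Example 3 (saturation).** Suppose that the response is always lost when $\langle X,v_1\rangle$ exceeds its upper $p_n$-quantile, and is lost with probability $p_n$ otherwise. There are no tags. Then $m_n\asymp np_n$, $\nu_n=n$, and (A.3) holds. Throughout the range

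$$n^{2s/(2s+1)}\ll m_n\ll n^{(4s+1)/(4s+2)},$$

the discrepancy of every ordinary rule tends to $1$, while that of the rule of Section 2.4 tends to $0$.

## 4. Proof of the results

By scaling we take $\sigma=1$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_2$ for the Frobenius norm. The notation $V\lesssim v$ means that $V\le c_nv$ with probability tending to one, for some deterministic $c_n=n^{o(1)}$. We pass to subsequences freely.

With $d=\sqrt\nu-\sqrt{\nu-m}$, we have

$$\frac m{2\sqrt\nu}\le d\le\frac m{\sqrt\nu}\le\sqrt m,\qquad R(N)\asymp k/n\asymp k^{-2s}.$$

### 4.1. Proof of Theorem 2.1

We begin with two elementary lemmas.

**Lemma 4.1.** *Let $\mathcal I$ be a set of cases such that the pairs $(X_i,\mathbf 1\{i\in\mathcal I\})$ are independent and identically distributed. For every sequence $u$ with $\sum_j u_j^2=1$,*

$$\mathbb E\sum_{i\in\mathcal I}\Big(\sum_ju_j\xi_{ij}\Big)^2\le C(n_{\mathcal I}\vee1)\log n .$$

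*If $n_{\mathcal I}\ge1$, then for any $K$ of the scores,*

$$\|M_{\mathcal I}-I\|_2\le C\log n,\qquad \mathbb E\|G_{\mathcal I}/n_{\mathcal I}-M_{\mathcal I}\|_2^2\le CK^2\log^2n/n_{\mathcal I}.$$

**Lemma 4.2.** *Let $z$ be a standard normal vector and $y=z+b+Az$. Then*

$$\mathrm{TV}(y,z)\le C(\|b\|^2+\|A\|_2^2)^{1/2}.$$

*If, along a sequence, $\|b\|$ and $\|A\|_2$ are bounded and $\|A\|\to0$, then $\mathrm{TV}(y,z)=\Psi(t)+o(1)$, where $t^2=\|b\|^2+\|A\|_2^2+\mathrm{tr}\,A^2$.*

We now prove the upper bound in (ii), along an arbitrary sequence of slopes in $\mathcal E$. We may assume that $\tau_n$ is bounded. Then $m^2/\nu\le Cn/k$, so

$$m/n\le Ck^{-1/2},\qquad \bar qk/n\le C/m,\qquad d/\sqrt n\le\min(\bar q,\,Ck^{-1/2}). \tag{3}$$

*Few missing values.* Suppose that $m\le k^{2s}/\log^3n$. Use the ordinary rule based on least squares with the first $\lceil k\rceil$ scores. For these scores Lemma 4.1 gives $\|(G-G_{\mathcal M})/n-I\|=o_P(1)$. The squared estimation error of the whole sequence $(\beta_j)$ is therefore $O_P(k/n)$.

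Given the $\delta_i$, the curves of the missing cases are independent of the complete cases. By Lemma 4.1,

$$\sum_{i\in\mathcal M}(a_i-\mu_i)^2=O_P\big((m\vee1)(k/n)\log n\big)=o_P(1).$$

Conditioning on the incomplete data shows that the discrepancy vanishes.

*The remaining cases.* Suppose that $m\ge k^{2s}/\log^3n$. By (3) and the choice of $\gamma$, we have $K\ge k$ for large $n$ and, for some $c>0$,

$$mK^{-2s}+K^2/m+Kk/n+K(m/n)^3+m/n=O(n^{-c}). \tag{4}$$

If $(\nu-m)/\nu$ is bounded away from zero, use the rule of Section 2.4. Then (A.3) gives $n_{\mathcal C}\sim\nu-m$. Moreover $n_{\mathcal H}=q_0n_{\mathcal C}\asymp m/\ell$ and $M_{\mathcal H}=M_{\mathcal C}$.

If $\nu-m=o(\nu)$, use the same rule with $\mathcal C=\emptyset$, $\mathcal F=\mathcal M$ and all observed cases in $\mathcal N$. Then $U=I$ and $d\sim\sqrt m$. The proof below applies with the terms involving $\mathcal C$ omitted.

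From now on in the upper bound, $\beta=(\beta_j)_{j\le K}$. Put

$$\mu'=\mu-\Xi\beta,\qquad \Omega=P_{\mathcal N}+P_{\mathcal C}/2,\qquad G_\Omega=\Xi^\top\Omega\Xi,\qquad J=G_\Omega^{-1}\Xi^\top\Omega .$$

For $\mathcal I=\mathcal M,\mathcal C,\mathcal H$ or $\{1,\dots,n\}$, Lemma 4.1 and (4) give

$$\|Q(G_{\mathcal I}/n_{\mathcal I}-I)Q\|=o_P(1),\qquad \|G_{\mathcal I}/n_{\mathcal I}-I\|_2\lesssim1,\qquad \|P_{\mathcal I}\mu'\|^2\lesssim n_{\mathcal I}K^{-2s}. \tag{5}$$

We also have $\mathrm{rank}(I-Q)\le C\log^4n$, $\max_i\|\xi_i\|^2\lesssim K$ and $\|G/n-I\|=o_P(1)$. Hence, with probability tending to one,

$$2G_\Omega\succeq G-G_{\mathcal M}\succeq(2n/3)I,\qquad \|J\|^2\le3/n. \tag{6}$$

Complete the vector $z$ by setting $z_i=\varepsilon_i$ for observed cases. Let $\mathcal X$ denote the curves, the tags and the partition $(\mathcal N,\mathcal C,\mathcal F)$. Then $z$ is standard normal and independent of $(\mathcal X,\mathcal H)$. Define

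$$h_0=Q\{(W-I)\beta+WJz\},\qquad D=\{P_{\mathcal C}+P_{\mathcal F}-(1-q_0)UP_{\mathcal C}\}\Xi Q,\qquad f=(U-I)z+Dh_0 .$$

These are functions of $\mathcal X$ and $z$ only.

Let $\eta=P_{\mathcal H}/q_0-P_{\mathcal C}$. Let $\Pi$ be the orthogonal projection onto $\mathrm{range}(P_{\mathcal C}\Xi)\oplus\mathbb R^{\mathcal N\cup\mathcal F}$. Put

$$y^\circ=z+f,\qquad y^\bullet=z+f+(I-\Pi)\eta f .$$

In the next three lemmas, distances are between conditional laws given $\mathcal X$.

**Lemma 4.3.** $\mathrm{TV}(y^\circ,z)\le\Psi(\tau_n)+o_P(1)$.

**Lemma 4.4.** $\mathrm{TV}(y^\bullet,y^\circ)=o_P(1)$.

**Lemma 4.5.** $\mathrm{TV}(Y^*-\mu,y^\bullet)=o_P(1)$.

Given $\mathcal X$, the true vector $Y-\mu$ has the law of $z$. The triangle inequality and integration over $\mathcal X$ therefore prove the upper bound. The following lemma is (i), and completes the proof.

**Lemma 4.6.** *Every sequence of rules that keep the responses with $q_i=0$ has discrepancy at least $\Psi(\tau_n)-o(1)$.*

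### 4.2. Proofs of Lemmas 4.1 and 4.2

For any random variable $V$, Hölder's inequality with exponent $p=\log n$ gives

$$n\,\mathbb E\big(\mathbf 1\{1\in\mathcal I\}|V|\big)\le C(n_{\mathcal I}\vee1)\|V\|_{L^p}.$$

Apply this to three Gaussian polynomials:

- $(\sum_ju_j\xi_{1j})^2$, whose $L^p$ norm is at most $Cp$;
- $\xi_1^\top A\xi_1-\mathrm{tr}A$ with $\|A\|_2=1$, whose $L^p$ norm is at most $Cp$;
- $\|\xi_1\|^4$, whose $L^p$ norm is at most $CK^2p^2$.

The first gives the first claim of Lemma 4.1. The second gives the bound on $M_{\mathcal I}$ by duality. The third bounds the variance of $G_{\mathcal I}$.

For Lemma 4.2, let $1+\alpha_j$ be the eigenvalues of $(I+A)(I+A)^\top$. The Kullback–Leibler divergence of $y$ from $z$ is

$$\tfrac12\|b\|^2+\tfrac12\sum_j\{\alpha_j-\log(1+\alpha_j)\}.$$

Pinsker's inequality gives the first claim when $\|A\|_2\le1/5$, and the claim is trivial otherwise.

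Under the further assumptions, $\max_j|\alpha_j|\to0$ and $\frac12\sum_j\alpha_j^2=\|A\|_2^2+\mathrm{tr}A^2+o(1)$. In an eigenbasis, the log-likelihood ratio evaluated at $z$ is

$$\Lambda_n=\sum_j\{b_jz_j+\alpha_j(z_j^2-1)/2\}-t^2/2+o_P(1).$$

It is asymptotically $N(-t^2/2,t^2)$. Since $\mathrm{TV}(y,z)=\mathbb E(1-e^{\Lambda_n})_+$, the second claim follows. ∎

### 4.3. Proof of Lemma 4.3

Since $B^2=0$, the matrix $U$ is the orthogonal polar factor of $I+B-B^\top$. The eigenvalues of $B-B^\top$ are $\mathrm i\lambda$ with $|\lambda|\le\|B\|$, and those of $U$ are $\exp(\mathrm i\arctan\lambda)$. Hence $\|U-I\|\le\|B\|$.

Moreover, $U-I$ maps into

$$\mathcal W=\mathrm{range}(P_{\mathcal C}\Xi Q)\oplus\mathrm{range}(P_{\mathcal F}\Xi Q)$$

and vanishes on $\mathcal W^\perp$. By (5) and $G_{\mathcal F}\preceq G_{\mathcal M}$,

$$\|B\|^2\le(1+o_P(1))\frac m{\nu-m}=O_P(\bar q). \tag{7}$$

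For $x$ supported on $\mathcal C$,

$$Ux=(I+B)(I+B^\top B)^{-1/2}x. \tag{8}$$

Take $x=P_{\mathcal C}\Xi Qu$. Then $(I+B)x=(P_{\mathcal C}+P_{\mathcal F})\Xi Qu$, and (5), (7) and (8) give

$$\|(I+B)x-Ux\|=\big\|\{(I+B^\top B)^{1/2}-I\}x\big\|\le(1+o_P(1))\Big(\sqrt{\tfrac\nu{\nu-m}}-1\Big)\sqrt{\nu-m}\,\|u\|.$$

The remaining term of $D$ has norm $O_P(q_0\sqrt\nu)=O_P(d/\ell)$. Thus

$$\|D\|\le(1+o_P(1))\,d. \tag{9}$$

When $\mathcal C=\emptyset$, (9) follows directly from (5).

Now $U^\top y^\circ=z+b+Az$, with $b=U^\top D(W-I)\beta$ and $A=U^\top DWJ$. By (3), (6) and (9),

$$\|b\|^2\le\|D\|^2L^2k^{-2s},\qquad \|A\|=O_P(k^{-1/2}).$$

Since $P_{\mathcal N}A=0$ and $AP_{\mathcal F}=0$, we have $\mathrm{tr}A^2=\mathrm{tr}\{(AP_{\mathcal C})^2\}\le\|AP_{\mathcal C}\|_2^2$. The weights in Step 2 were chosen so that $J(I+P_{\mathcal C})J^\top=G_\Omega^{-1}$. Therefore

$$\|A\|_2^2+\mathrm{tr}A^2\le\|A\|_2^2+\|AP_{\mathcal C}\|_2^2\le\|D\|^2\,\mathrm{tr}(W^2G_\Omega^{-1}).$$

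Next, $G_\Omega=G-G_{\mathcal F}-G_{\mathcal C}/2$ and $\nu-n_{\mathcal C}=o(n)$. By (5), $G_\Omega/N-I$ is the sum of a matrix of operator norm $o_P(1)$ and a matrix of Frobenius norm $\lesssim1$. With (6), this gives

$$\mathrm{tr}(W^2G_\Omega^{-1})=(1+o_P(1))N^{-1}\sum_jw_j^2 .$$

By (2) and (9), the quantity $t^2$ of Lemma 4.2 is at most $(1+o_P(1))d^2R(N)=\tau_n^2+o_P(1)$. The law of $z$ is invariant under $U$, so the lemma follows. ∎

### 4.4. Proof of Lemma 4.4

By (5), uniformly over $x\in\mathcal W$,

$$\max_{i\in\mathcal C}x_i^2\lesssim K\|x\|^2/\nu,\qquad \|P_{\mathcal H}x\|^2\lesssim q_0\|P_{\mathcal C}x\|^2. \tag{10}$$

Write $f=f_0+Fz$, where $F=U-I+DWJ$. The vector $f_0$ and the range of $F$ lie in $\mathcal W$, and $F=\Pi F\Pi$. By (3), (7) and (9),

$$\|F\|^2\lesssim\bar q,\qquad \|f_0\|^2\lesssim\bar q^2\nu k/n\le C .$$

Let $\mathbb E_z$ denote integration over $z$ alone. From (10), uniformly in $i\in\mathcal C$,

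$$\mathrm{Var}_z(f_i)\lesssim\bar q^2K/m,\qquad f_{0,i}^2\lesssim\bar q^2Kk/n. \tag{11}$$

The $f_i$ are Gaussian given $\mathcal X$, and $\bar q/q_0=n^{o(1)}$. Hence

$$q_0^{-2}\max_{i\in\mathcal C}f_i^2\lesssim\frac Km+\frac{Kk}n,\qquad q_0^{-2}\sum_{i\in\mathcal C}f_i^4\lesssim\frac{K^2}\nu+\frac{Kk}n\|f_0\|^2 . \tag{12}$$

Both left-hand sides tend to zero in probability by (4).

Condition on $\mathcal X$ and $\Pi z$. This fixes $f$ and the common value of $\Pi y^\bullet$ and $\Pi y^\circ$. The remaining components are distributed as $(I-\Pi)(z'+\eta f)$ and $(I-\Pi)z'$, where $z'$ is a new standard normal vector. It is therefore enough to compare $z'+\eta f$ with $z'$.

The diagonal entries $\eta_i$, $i\in\mathcal C$, are independent and centred, with $|\eta_i|\le1/q_0$ and $\mathbb E\eta_i^2\le1/q_0$. Let $\eta'$ be an independent copy of $\eta$. We use the usual computation for Gaussian mixtures [9], together with $e^x\le1+x+x^2$ for $|x|\le1$. When $\max_{i\in\mathcal C}|f_i|\le q_0$,

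$$1+\chi^2(z'+\eta f,\ z')=\prod_{i\in\mathcal C}\mathbb E\exp(\eta_i\eta_i'f_i^2)\le\exp\Big(q_0^{-2}\sum_{i\in\mathcal C}f_i^4\Big).$$

The lemma follows from (12). ∎

### 4.5. Proof of Lemma 4.5

Condition also on $\mathcal H$. Both vectors are then affine functions of $z$. The linear part of $y^\bullet$ is $(I+F)(I+E)$, where $E=(I-\Pi)\eta F$ satisfies $E^2=0$.

We have $\|I+F-U\|=o_P(1)$, and (10) gives $\|E\|\lesssim1$. So the inverse of this linear part has norm $\lesssim1$. Apply the inverse affine map to both vectors and use Lemma 4.2. It then suffices to show that

$$\mathbb E_z\|Y^*-\mu-y^\bullet\|^2\lesssim n^{-c}. \tag{13}$$

Let $h=\tilde\beta-\beta$ and $g=\Xi(h-h_0)-\mu'$. Put $x=q_0\eta\Xi h_0-P_{\mathcal O}g$, which is supported on $\mathcal C$. Steps 3 and 4 read

$$e=(U-I)\{z-P_{\mathcal O}(\Xi h_0+g)\},\qquad Y^*-\mu=z+P_{\mathcal M}(\Xi h_0+g)+(P_{\mathcal F}+P_{\mathcal H}/q_0)e .$$

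Since $P_{\mathcal O}=(1-q_0)P_{\mathcal C}-q_0\eta$, we obtain

$$Y^*-\mu-y^\bullet=\Pi\eta f+P_{\mathcal M}g+(P_{\mathcal F}+P_{\mathcal H}/q_0)(U-I)x. \tag{14}$$

We have $(U-I)x=(U-I)\Pi x$. By (8), its parts on $\mathcal F$ and on $\mathcal C$ have norms at most $\|B\|\,\|\Pi x\|$ and $\|B\|^2\|\Pi x\|$. By (7) and (10), the squared norm of the last term in (14) is $\lesssim\bar q\|\Pi x\|^2$. With (5), this yields

$$\|Y^*-\mu-y^\bullet\|^2\lesssim\|\Pi\eta f\|^2+\bar qq_0^2\|\Pi\eta\Xi h_0\|^2+m\|h-h_0\|^2+mK^{-2s}. \tag{15}$$

*The first two terms.* Since $\sum_{i\in\mathcal C}\Pi_{ii}\le K$, any vector $u$ that does not depend on $\mathcal H$ satisfies

$$\mathbb E_{\mathcal H}\|\Pi\eta u\|^2\le q_0^{-1}K\max_{i\in\mathcal C}u_i^2 .$$

We use (11), (3), the bound $\mathbb E_z\|h_0\|^2=O_P(k/n)$ and Markov's inequality. They give

$$\mathbb E_z\|\Pi\eta f\|^2\lesssim\bar qK^2\Big(\frac1m+\frac kn\Big)\lesssim\frac{K^2}m,\qquad \bar qq_0^2\,\mathbb E_z\|\Pi\eta\Xi h_0\|^2\lesssim\frac{\bar q^2K^2k}n\lesssim\frac{K^2}m .$$

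*The third term.* Step 2 gives $\hat\beta=\beta+Jz+\zeta$, where

$$\zeta=J(I-P_{\mathcal M})\mu'+\tfrac12G_\Omega^{-1}G_{\mathcal H}(\check\beta-\beta).$$

Hence

$$h-h_0=(QW+I-Q)\zeta+(I-Q)Jz .$$

By (5) and (6), $\mathbb E_z\|\check\beta-\beta\|^2\lesssim K/n+K^{-2s}$ and $\mathbb E_z\|(I-Q)Jz\|^2\lesssim1/n$. Therefore

$$m\,\mathbb E_z\|h-h_0\|^2\lesssim mK^{-2s}+K(m/n)^3+m/n .$$

Now (13) follows from (15) and (4). Averaging over $\mathcal H$ completes the proof. ∎

### 4.6. Proof of Lemma 4.6

*Reduction.* We may suppose that $\tau_n$ tends to a limit in $(0,\infty]$.

If the limit is infinite, fix $\tau>0$. Multiply $q$ by a constant in $(0,1)$ chosen so that the new value of $\tau_n$ is $\tau$. The cases at risk are unchanged. Any rule for the original mechanism gives a rule for the new one with the same discrepancy, by first deleting responses at random. It is therefore enough to treat a finite limit and then let $\tau\to\infty$.

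We thus have $m^2/\nu\asymp n/k$ and $m\ge d^2\ge ck^{2s}$.

*The prior.* Fix $\kappa\in(0,1/2)$. For $\kappa k\le j\le(1-\kappa)k$, draw independent variables

$$\vartheta_j=\sqrt n\,\beta_j\sim N(0,t_j),\qquad t_j=(1-\kappa)\frac nN\big((k/j)^s-1\big),$$

and set the other coefficients to zero. The $t_j$ are bounded away from zero and infinity. By (2) and Chebyshev's inequality, $\mathbb P(\theta\in\mathcal E)\to1$. Put

$$b_j=\frac{t_j}{1+t_j},\qquad \rho=\sum_j\frac{t_j}{n+Nt_j}.$$

By (2), $\liminf_n\rho/R(N)$ tends to $1$ as $\kappa\to0$. It therefore suffices to find an event, depending on $\theta$ and the published database, whose probabilities for $Y$ and $Y^*$ under the prior differ by at least $\Psi(d\sqrt\rho)-o(1)$.

From now on $\Xi$ contains only the scores carrying the prior, and we condition on $(X_i,T_i,\delta_i)_{i\le n}$. Let $\mathcal A$ be the set of cases at risk and $\pi=\nu/n$. Since $s>1$, Lemma 4.1 gives

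$$\|G_{\mathcal A}/\nu-I\|_2+\|G_{\mathcal M}/m-I\|_2\lesssim1,\qquad \|G/n-I\|+\|G_{\mathcal M}\|/n=o_P(1). \tag{16}$$

Let $\Lambda=\mathrm{diag}(t_j)$. Given responses $y$ on a set $\mathcal I$, the posterior law of $\vartheta$ is normal with covariance $(\Lambda^{-1}+G_{\mathcal I}/n)^{-1}$. Its mean is this matrix applied to $\Xi^\top P_{\mathcal I}y/\sqrt n$.

Write $\hat\vartheta(y),\Sigma$ for the mean and covariance based on all rows, and $\hat\vartheta_1,\Sigma_1$ for those based on the observed rows. Both covariances equal $\mathrm{diag}(b_j)+o_P(1)$ in operator norm. This and (16) justify the trace evaluations below. Note that $\vartheta-\hat\vartheta_1$ is independent of the observed responses and of $Y^*$.

*Case 1: $\bar q\to0$.* Here $mk/n\asymp\sqrt{\pi k}\asymp1/\bar q\to\infty$. Let

$$\omega_j=\frac1{b_j(2-\pi b_j)},\qquad \|u\|_\omega^2=\sum_j\omega_ju_j^2,\qquad S=\sum_j\omega_jb_j^2=\frac{n\rho}2 .$$

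We have $\vartheta-\hat\vartheta(Y)=V_0-V_1$, with independent centred Gaussian vectors

$$V_0=\Sigma\{\Lambda^{-1}\vartheta-\Xi^\top(I-P_{\mathcal A})\varepsilon/\sqrt n\},\qquad V_1=\Sigma\,\Xi^\top P_{\mathcal A}\varepsilon/\sqrt n .$$

Their covariances are $\Sigma-\Sigma G_{\mathcal A}\Sigma/n$ and $\Sigma G_{\mathcal A}\Sigma/n$. The vector $V_0$ uses only responses that the rule must keep. So

$$Z(y)=\|\vartheta-\hat\vartheta(y)\|_\omega^2-\|V_0\|_\omega^2-\mathbb E\|V_1\|_\omega^2$$

is a function of $\theta$ and the published database.

The variable $Z(Y)$ is a centred Gaussian quadratic form. Its variance is

$$\sum_j\omega_j^2\big\{2\pi^2b_j^4+4\pi b_j^2(b_j-\pi b_j^2)\big\}+o_P(\pi k)=2\pi S+o_P(\pi k).$$

Its eigenvalues are $\lesssim\sqrt\pi$ in modulus, which is negligible compared with its standard deviation. Hence $Z(Y)/\sqrt{2\pi S}$ is asymptotically standard normal.

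Put $u=\hat\vartheta_1-\hat\vartheta(Y^*)$, which is independent of $\vartheta-\hat\vartheta_1$. Completing the square gives, with $0/0=0$,

$$\|\vartheta-\hat\vartheta(Y^*)\|_\omega^2-\|\vartheta-\hat\vartheta_1\|_\omega^2\ge-\frac{\langle u,\vartheta-\hat\vartheta_1\rangle_\omega^2}{\|u\|_\omega^2}=-O_P(1).$$

The vectors $\vartheta-\hat\vartheta(Y)$ and $\hat\vartheta(Y)-\hat\vartheta_1$ are independent, centred and Gaussian. Their covariances are $\Sigma$ and $\Sigma_1-\Sigma=\Sigma_1G_{\mathcal M}\Sigma/n$. Therefore

$$\|\vartheta-\hat\vartheta_1\|_\omega^2-\|\vartheta-\hat\vartheta(Y)\|_\omega^2=\frac mn\{S+o_P(k)\}+O_P\big(\sqrt{mk/n}\big).$$

Adding the last two relations, we get

$$\frac{Z(Y^*)}{\sqrt{2\pi S}}\ge\frac{Z(Y)}{\sqrt{2\pi S}}+\frac m{2\sqrt\nu}\sqrt\rho-o_P(1).$$

Since $d\sim m/(2\sqrt\nu)$, the event $\{Z/\sqrt{2\pi S}\le d\sqrt\rho/2\}$ has the required property.

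*Case 2: $\bar q$ is bounded away from zero.* Here $\nu\asymp m\asymp n/k$, so $\nu\rho$ is bounded and $S'=\sum_jb_j\sim n\rho$. Let $\hat\vartheta_0,\Sigma_0$ be the posterior mean and covariance based on the rows outside $\mathcal A$. Again $\Sigma_0=\mathrm{diag}(b_j)+o_P(1)$ in operator norm. Define

$$x(y)=\nu^{-1/2}\,\Xi^\top P_{\mathcal A}\big(y-\Xi\hat\vartheta_0/\sqrt n\big),\qquad Z(y)=\langle\vartheta-\hat\vartheta_0,x(y)\rangle/\sqrt{S'} .$$

For the true responses,

$$x(Y)=\sqrt\pi\,(G_{\mathcal A}/\nu)(\vartheta-\hat\vartheta_0)+w,$$

where $w\sim N(0,G_{\mathcal A}/\nu)$ is independent of $\vartheta-\hat\vartheta_0$. By (16), $Z(Y)-\sqrt{\nu\rho}$ is asymptotically standard normal. Also, for some deterministic $\epsilon_n\to0$, the event

$$\mathcal B(y)=\Big\{\Big|\sum_jb_jx_j(y)^2/S'-1\Big|\le\epsilon_n\Big\}$$

satisfies $\mathbb P(\mathcal B(Y))\to1$.

For the imputed responses, write $\vartheta-\hat\vartheta_0=(\hat\vartheta_1-\hat\vartheta_0)+(\vartheta-\hat\vartheta_1)$. The first vector is centred Gaussian with covariance $\Sigma_0(G_{\mathcal A}-G_{\mathcal M})\Sigma_1/n$. Thus

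$$\sum_j(\hat\vartheta_1-\hat\vartheta_0)_j^2/b_j=(\nu-m)\rho+o_P(1).$$

On $\mathcal B(Y^*)$, the Cauchy–Schwarz inequality bounds its contribution to $Z(Y^*)$ by $\sqrt{(\nu-m)\rho}+o_P(1)$.

Given the observed responses and $Y^*$, the contribution of the second vector is centred normal. Its variance is $x(Y^*)^\top\Sigma_1x(Y^*)/S'$, which equals $1+o_P(1)$ on $\mathcal B(Y^*)$.

Consider the event

$$\mathcal B\cap\big\{Z>(\sqrt\nu+\sqrt{\nu-m})\sqrt\rho/2\big\}.$$

Its probability is $\Phi(d\sqrt\rho/2)+o(1)$ for $Y$, and at most $\Phi(-d\sqrt\rho/2)+o(1)$ for $Y^*$. ∎

### 4.7. Proof of Theorem 2.2

Use the prior and the conditioning of Section 4.6, with $\kappa=1/4$. Let

$$\mathcal S=\{i:q_i=1\},\qquad m'=n\,\mathbb P(q=1),\qquad M=G_{\mathcal S}/m',\qquad \alpha=\sqrt{m'/n}.$$

The assumption says that $\alpha\sqrt k\to\infty$. In particular $m'\gg k^{2s}$, so Lemma 4.1 gives $\|M-I\|_2\lesssim1$.

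Let $\hat\vartheta'(y),\Sigma'$ be the posterior mean and covariance based on the rows outside $\mathcal S$. With probability tending to one, $cI\preceq\Sigma'\preceq\Sigma_1\preceq\Lambda$. Consider

$$x(y)=\hat\vartheta'(y)-\vartheta+\Xi^\top P_{\mathcal S}(y-\mu)/\sqrt{m'} .$$

For the true responses, $x(Y)\sim N(0,\Sigma'+M)$. Hence

$$\|x(Y)\|^2=\mathrm{tr}(\Sigma'+M)+O_P(\sqrt k).$$

For an ordinary rule, condition on the incomplete data, on $a$, and on the $z_i$ with $i\in\mathcal M\setminus\mathcal S$. Then $x(Y^*)$ is normal with some mean and with covariance

$$(I+\alpha M)\Sigma_1(I+\alpha M)+M .$$

This matrix has Frobenius norm $O_P(\sqrt k)$. With probability tending to one, its trace is at least $\mathrm{tr}(\Sigma'+M)+c\alpha k$.

By Anderson's inequality [1], a normal vector with given covariance is most likely to lie in a centred ball when its mean is zero. Since $\alpha k\gg\sqrt k$, the event

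$$\big\{\|x\|^2\le\mathrm{tr}(\Sigma'+M)+c\alpha k/2\big\}$$

has probability tending to $1$ for $Y$ and to $0$ for $Y^*$. ∎

### 4.8. Proof of Theorem 2.3

Let $D_p$ be the total variation distance between the first $p$ completed rows and the first $p$ true rows. Then

$$D_{p_0}\le p_0m/n\le Cm\sqrt{R(n)/n}.$$

The next block is generated from the first $p$ completed rows by a Markov kernel. So $D_{\min(2p,n)}$ is at most $D_p$ plus the expected distance for that block when the estimators are computed from *true* rows.

Given such estimators, put

$$u=\langle\hat\theta_p-\theta,X\rangle,\qquad \alpha=\hat\sigma_p^2-1,\qquad \epsilon^2=\mathbb E_Xu^2+\alpha^2 .$$

For a small constant $c$, the event $\epsilon^2>c$ has probability at most $CR(p)$.

Outside this event, a completed response has conditional law $(1-q)N(\mu,1)+qN(\mu+u,1+\alpha)$. The $\chi^2$ divergence of a completed row from a true row is therefore

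$$\mathbb E\Big[q^2\Big\{(1-\alpha^2)^{-1/2}e^{u^2/(1-\alpha)}-1\Big\}\Big]\le C(\mathbb Eq^4)^{1/2}\epsilon^2\le C(m/n)^2\epsilon^2 .$$

Here we used the Cauchy–Schwarz inequality and the normality of $u$. By Pinsker's inequality, the block contributes at most $CR(p)+C(m/n)\sqrt{pR(p)}$.

Both terms form geometric series over $p=p_0,2p_0,\dots$. Summing them gives

$$D_n\le CR(p_0)+Cm\sqrt{R(n)/n}\le o(1)+C\tau_n,$$

uniformly over $\mathcal E$. The last assertion follows from Theorem 2.1(i). ∎
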